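\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}
\title{Sparse Volterra and Polynomial Regression Models:\\ Restricted Isometry with a Single Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Volterra filter of order $P$ and memory $L$ has on the order of $L^P$ coefficients, of which often only $s$ matter. Kekatos and Giannakis showed that, for $P=2$ and a uniform input, a record of length $O(s^2\log L)$ makes the regression matrix a restricted isometry. This paper proves that $O(s\log L\,(\log\log L)^2)$ consecutive samples suffice, for every fixed order and every bounded i.i.d.\ input. Neither the exponent of $s$ nor that of $\log L$ can be lowered. The same bound holds for polynomial regression with independent samples, where the general theory of bounded orthonormal systems requires at least one more factor $\log s$.
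\end{abstract}

\section{Introduction}
Amplifiers, loudspeakers and neural circuits respond nonlinearly to the recent past of their input, and truncated Volterra series are a standard model for them \cite{MS}. The number $M$ of coefficients grows quickly with the memory $L$ and the order $P$. When only $s$ of them are nonzero, one hopes to identify the system from a record whose length $N$ is close to $s\log M$. The usual certificate is the restricted isometry property (RIP). It is hard to establish here, because all $NM$ entries of the regression matrix are built from $N+L-1$ random variables.

Kekatos and Giannakis \cite[Th.~1]{KG} proved the RIP for $P=2$ and a uniform input when $N\gtrsim s^2\log L$, and left higher orders open. We know of no published improvement for nonlinear filters. For linear filters, the quadratic bound of \cite{HBRN} was improved in \cite{RRT}, and then to $s\log^2s\log^2L$ by Krahmer, Mendelson and Rauhut \cite{KMR}. Fewer logarithms are known to suffice when the outputs of a circular convolution are sampled at random times \cite{HPX}, \cite{MRW}.

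Polynomial regression has independent rows and falls under the theory of bounded orthonormal systems. This gave $s\log^4L$ in \cite{KG}, and now gives $s\log^2s\log M$ \cite{HR}, \cite{BDJR}. For flat orthogonal transforms, Burstein, Iosevich and Krause \cite{BIK} recently reached $s\log(2s)\log(2eM/s)$. Walsh matrices show that such a product of two logarithms cannot be avoided in general \cite{BLLMR}.

The two models are set up in Section~\ref{sec:model}. Section~\ref{sec:volterra} contains the main contribution: for Volterra filters of any fixed order, $N\gtrsim s\log L(\log\log L)^2$ implies the RIP. The second contribution is the same bound for polynomial regression (Section~\ref{sec:regression}). Section~\ref{sec:conclusions} lists what remains open, and the Appendix proves the main theorem.

As in \cite{KMR}, the proof writes the output as a matrix applied to a random vector, and asks how many bits describe that matrix in spectral norm. Maurey's sampling argument charges two logarithms. One pays for naming a monomial, and the other comes from the matrix Khintchine inequality. The main new step shows that they need not be paid together. View the lags of a monomial as a lattice point. If these points do not concentrate on line segments of length $N$, the Khintchine logarithm disappears (Lemma~\ref{le:diffuse}). If they do, naming a monomial costs only an iterated logarithm (Lemma~\ref{le:segments}). A chaining bound then adds up the scales without losing another logarithm (Lemma~\ref{le:chaos}). Borrowed ideas are credited where they are used.

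\emph{Notation:} $[N]:=\{1,\dots,N\}$ and $\mathcal L:=\{0,\dots,L-1\}$, with $L\ge2$. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|V\|_{L^q}:=(\E\|V\|^q)^{1/q}$. A contraction is a matrix with $\|A\|\le1$. Entropy and relative entropy are $H$ and $\KL$. The vector $g$ is standard Gaussian, and $\epsilon$ has independent uniform signs. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $P$ and on the bound $K$ below.

\section{Problem Formulation}\label{sec:model}
\subsection{Volterra Filter Model}
The noiseless output at time $n\in[N]$ is a polynomial of degree at most $P$ in $x_n,\dots,x_{n-L+1}$. Let $1,\varphi_1,\varphi_2,\dots$ be the orthonormal polynomials of the input law. The output vector is then $\tilde Xh$, where $h$ holds the coefficients and the columns of $\tilde X\in\mathbb R^{N\times M}$ are
\begin{equation}\label{eq:columns}
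\frac1{\sqrt N}\Big(\prod_{i=1}^r\varphi_{m_i}(x_{n-k_i})\Big)_{n\in[N]},\qquad 0\le r\le P,\quad 0\le k_1<\dots<k_r<L,
\end{equation}
with $m_i\ge1$ and $\sum_im_i\le P$. For an input uniform on $[-1,1]$, the $\varphi_m$ are normalized Legendre polynomials and $M=\binom{L+P}P$. If also $P=2$, then $\tilde X$ is exactly the modified Volterra matrix of \cite{KG}. A monomial expands into at most $2^P$ of the products in \eqref{eq:columns}, so a filter with $s$ monomials has a $2^Ps$-sparse $h$.

\subsection{Polynomial Regression Model}
Here each output has its own inputs $x_0(n),\dots,x_{L-1}(n)$, and all $NL$ inputs are i.i.d. The matrix is given by \eqref{eq:columns} with $x_k(n)$ in place of $x_{n-k}$.

\section{Identifiability with a Single Logarithm}
\begin{definition}[RIP \cite{CT}]
The constant $\delta_s$ of a matrix $X$ is the least $\delta$ such that $|\|Xh\|^2-\|h\|^2|\le\delta\|h\|^2$ for all $s$-sparse $h$.
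\end{definition}
If $\delta_{2s}<\sqrt2-1$, then $\ell_1$-minimization recovers every $s$-sparse vector, and is stable under noise \cite{Ca}. Every matrix with this property has
\begin{equation}\label{eq:lower}
N\gtrsim s\log(eM/s)
\end{equation}
rows \cite[Ch.~10]{FR}.

\subsection{RIP for Volterra Filters of Any Order}\label{sec:volterra}
Two assumptions are used.
\begin{itemize}
\item[(as1)] The $x_t$ are i.i.d. The functions $1,\varphi_1,\dots,\varphi_Q$, with $Q\le P$, are orthonormal under their law, and $|\varphi_m(x_t)|\le K$ almost surely.
\item[(as2)] The columns of $\tilde X$ are any $M$ distinct products of the form \eqref{eq:columns}, with $m_i\in[Q]$.
\end{itemize}
They cover every bounded input law. For the uniform law, $K=\sqrt{2P+1}$.

\begin{theorem}[RIP for Volterra filters]\label{th:main}
Under (as1)--(as2), there is $C=C(P,K)$ with the following property. Let $1\le s\le M$, $\delta,\gamma\in(0,1)$ and $\Lambda:=\log(8L/(\delta\gamma))$. If
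\begin{equation}\label{eq:N}
N\ge C\,\delta^{-2}\,s\,\Lambda\,\log^2(\Lambda/\delta),
\end{equation}
then with probability at least $1-\gamma$,
\begin{equation}\label{eq:main}
\big|\|\tilde Xh\|^2-\|h\|^2\big|\le\frac\delta2\Big(\|h\|^2+\frac{\|h\|_1^2}s\Big)\qquad\text{for all }h\in\mathbb R^M.
\end{equation}
In particular, $\delta_s\le\delta$.
\end{theorem}

For fixed $\delta$ and $\gamma$ polynomially small in $L$, condition \eqref{eq:N} reads $N\gtrsim s\log L(\log\log L)^2$. One factor $s$ in \cite[Th.~1]{KG} is thus replaced by $(\log\log L)^2$. By \eqref{eq:lower}, the result is within $O((\log\log L)^2)$ of the best possible for any matrix, as long as $\log(eM/s)\gtrsim\log L$. For the full Volterra model this includes all $s\le M^{0.99}$.

\begin{remark}
The constant $C$ is large and has not been computed. For small $s$, the explicit bound of \cite{KG} may be numerically better.
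\end{remark}

\subsection{RIP for Polynomial Regression of Any Order}\label{sec:regression}
\begin{corollary}[RIP for independent rows]
Theorem~\ref{th:main} also holds for the polynomial regression matrix.
\end{corollary}
\begin{IEEEproof}
The map $(n,k)\mapsto n-kN$ is injective on $[N]\times\mathcal L$. Setting $x_{n-kN}:=x_k(n)$ makes the matrix a column submatrix of a Volterra matrix of memory $LN$. Replacing $L$ by $LN$ at most doubles the parameter $\ell$ in the proof of Theorem~\ref{th:main}, which only changes $C$.
\end{IEEEproof}
This covers both regression models of \cite{KG}, namely the linear-quadratic model with uniform inputs and the multilinear model with ternary inputs.

\section{Conclusions}\label{sec:conclusions}
A single record of a bounded random input identifies all sparse Volterra filters of a fixed order, from a number of samples that is optimal up to $(\log\log L)^2$. We have not determined how much of this factor is necessary. The dependence on $P$, and unbounded or correlated inputs, are also left open.

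\appendix
The tools come first, then estimates for a decoupled model, and finally the proof of Theorem~\ref{th:main}. Put $D:=N/s$ and $T:=N+L-1$. Throughout, $\ell$ is a real number and
\begin{equation}\label{eq:standing}
\ell\ge\log(8LN),\qquad D\ge3,\qquad D\ge\ell\log^2D.
\end{equation}
In particular $\ell\le D$. A random vector is \emph{admissible} if its entries are independent, centered and in $[-1,1]$. Besides the inequalities of Fano and McDiarmid, we use the following facts, in which $\xi$ is admissible.
\begin{itemize}
\item[(t1)] \cite{Ta95} If $\mathcal K$ is convex and $\Pr(\xi\in\mathcal K)\ge1/2$, then $\Pr(\mathrm{dist}(\xi,\mathcal K)>t)\le2e^{-t^2/16}$. A convex $1$-Lipschitz $f$ satisfies $\Pr(|f(\xi)-\E f(\xi)|>t)\le Ce^{-t^2/C}$.
\item[(t2)] By Jensen's inequality, $\E f(\xi)\le\E f(\epsilon)\le\sqrt{\pi/2}\,\E f(g)$ for every seminorm $f$.
\item[(t3)] \cite{LP} For matrices $A_l$ and integers $q\ge1$,
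\[
\Big\|\sum\epsilon_lA_l\Big\|_{L^{2q}}\lesssim\sqrt q\,\max\Big\{\tr\Big(\sum A_lA_l^\top\Big)^q,\ \tr\Big(\sum A_l^\top A_l\Big)^q\Big\}^{1/2q}.
\]
\item[(t4)] \cite{Ta96} Any law $\mu$ can be coupled with the standard Gaussian law $\mu_0$ at mean squared distance at most $2\KL(\mu\|\mu_0)$.
\item[(t5)] \cite{PM} Let $V=\sum f_{t_1\dots t_k}(x_{t_1},\dots,x_{t_k})$, summed over distinct indices, with independent $x_t$ and values in a normed space. Let $V'$ be the same sum with an independent copy of the sequence in each argument. Then $\Pr(\|V\|\ge t)\le C_k\Pr(C_k\|V'\|\ge t)$. Also, for an independent copy $\xi'$ of $\xi$ and vector coefficients \cite[Ch.~8]{FR},
\[
\Big\|\sum_{t\ne t'}W_{tt'}\xi_t\xi_{t'}\Big\|_{L^\ell}\le4\Big\|\sum_{t,t'}W_{tt'}\xi_t\xi'_{t'}\Big\|_{L^\ell}.
\]
\end{itemize}

\subsection*{A. Chaining tools}
We treat the maximizer of a Gaussian process as a random variable that is revealed gradually. Information-theoretic arguments of this kind appear in \cite{RZ}, \cite{CR}, \cite{Liu}, \cite{Za}.

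\begin{lemma}[Side information]\label{le:side}
Let $Z$ be a finitely valued random variable, which may depend on $g$. There is a standard Gaussian $g'$, independent of $Z$, such that every bounded random vector $v$ satisfies
\begin{equation}\label{eq:side1}
\E\langle g,v\rangle\le\sqrt{2H(Z)}\,\|v\|_{L^2}+\E\langle g',v\rangle.
\end{equation}
Suppose that $v=v_0+\sum_\alpha(p_\alpha-\bar p_\alpha)u_\alpha$, where $p$ is a random probability vector, $\bar p=\E[p|Z]$, and $v_0$, $u_\alpha$ are functions of $Z$. Then
\begin{equation}\label{eq:side2}
\E\langle g',v\rangle\le\big\|\max_\alpha\|u_\alpha\|\big\|_{L^2}\sqrt{2\,\E\KL(p\|\bar p)}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The law of $g$ given $Z=z$ has relative entropy at most $-\log\Pr(Z=z)$. Applying (t4) for each $z$ gives $g'$ with $\E\|g-g'\|^2\le2H(Z)$, hence \eqref{eq:side1}. Next, $\E\langle g',v\rangle=\E\sum p_\alpha\langle g',u_\alpha\rangle$, and for $t>0$ the Gibbs inequality gives
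\[
t\sum p_\alpha\langle g',u_\alpha\rangle\le\KL(p\|\bar p)+\log\sum\bar p_\alpha e^{t\langle g',u_\alpha\rangle}.
\]
Given $Z$, the last term has mean at most $t^2\max\|u_\alpha\|^2/2$. Optimize $t$ for each value of $Z$, and apply Cauchy--Schwarz.
\end{IEEEproof}

The next notion is a form of Talagrand's functional $\gamma_{2,2}^2$; see \cite{vH}.

\begin{definition}[Code]
Let $\eta_j:=2\cdot16^{-j}$ for $j\in\mathbb Z$. A code for a set $\mathcal A$ of contractions is a refining sequence of finite partitions, starting from $\{\mathcal A\}$ at level $0$, together with lengths $\lambda(\mathcal C)$ for the cells. Cells of level $j$ have spectral diameter at most $\eta_j$, and $\sum_{\mathcal C}e^{-\lambda(\mathcal C)}\le1$ on each level. If $\mathcal C_j(A)$ is the cell of level $j$ containing $A$, the cost of the code is $\sup_A\sum_j\eta_j^2\lambda(\mathcal C_j(A))$.
\end{definition}

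\begin{lemma}[Chaos bound]\label{le:chaos}
Let $\mathcal A\subset\mathrm{conv}\{A_\alpha\}$ and $\mathcal B\subset\mathrm{conv}\{B_\beta\}$, for two families of $e^{O(\ell)}$ contractions of size $N\times T$. Suppose that $\mathcal A$ has a code of cost $O(\ell\log D)$ and that $\sup_{\mathcal A}\|A\|_F^2\lesssim D$. Then, for independent admissible $\xi,\xi'$,
\begin{align}
\Big\|\sup_{\mathcal A,\mathcal B}|\langle A\xi,B\xi'\rangle|\Big\|_{L^\ell}&\lesssim\sqrt\ell\,\log D\,\Big(\sqrt D+\Big\|\sup_{\mathcal B}\|B\xi'\|\Big\|_{L^\ell}\Big),\label{eq:chaos1}\\
\Big\|\sup_{\mathcal A}\|A\xi\|\Big\|_{L^\ell}&\lesssim\sqrt D.\label{eq:chaos2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $J$ be a power of two in $[\ell,2\ell]$, and let $m:=\lceil\log D\rceil$.

\emph{Step 1: low-rank approximations.} Choose a matrix in each cell $\mathcal C$ of level $j$, and delete its singular values that are at most $2\eta_j$. Call the result $\Theta_{\mathcal C}$. Let $\Delta_{\mathcal C}$ be $\Theta_{\mathcal C}$ minus the corresponding matrix of the parent cell, and let $r_{\mathcal C}$ be its rank. Along the cells of a given $A$, write $\Theta_j,\Delta_j,r_j,\lambda_j$. Then $\Theta_0=0$, $\|A-\Theta_j\|\le3\eta_j$ and $\|\Delta_j\|\lesssim\eta_j$. By Weyl's inequality, $r_j$ is at most twice the number of singular values of $A$ above $\eta_j$. Hence
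\begin{equation}\label{eq:rank}
\sum_j\eta_j^2r_j\lesssim\|A\|_F^2\lesssim D.
\end{equation}
Let $U$ be the maximum of
\[
\frac{\|\Delta_{\mathcal C}^\top B_\beta\xi'\|}{\eta_j\sqrt{r_{\mathcal C}+\lambda(\mathcal C)+\ell}}
\]
over all $\beta$ and all cells of levels $j\in[J]$. The numerator is convex and $O(\eta_j)$-Lipschitz in $\xi'$, with mean $O(\eta_j\sqrt{r_{\mathcal C}})$. So (t1) and a union bound give $\|U\|_{L^\ell}\lesssim1$. For every $A$,
\begin{equation}\label{eq:atoms}
\sum_{j\le J}\max_\beta\|\Delta_j^\top B_\beta\xi'\|^2\lesssim U^2D.
\end{equation}
Now fix $\xi'$. Put $\mathcal Y:=\pm\mathcal B\xi'$, $\rho:=\sup_{\mathcal Y}\|y\|$ and $f(z):=\sup_{\mathcal A,\mathcal Y}\langle z,A^\top y\rangle$. This is a $\rho$-Lipschitz seminorm. By (t1) and (t2), inequality \eqref{eq:chaos1} follows from
\begin{equation}\label{eq:width}
\E f(g)\lesssim\sqrt\ell\,\log D\,(\rho+U\sqrt D).
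\end{equation}

\emph{Step 2: revealing the maximizer.} It suffices to take the supremum over finite subsets. Let $(A,y)$ attain it, as a function of $g$. Let $p$ and $p'$ be probability vectors representing $A$ and $y$ as convex combinations of the $A_\alpha$ and of the $\pm B_\beta\xi'$.

For each cell, fix a $(\rho/D)$-net of the ball of radius $\rho$ in the range of $\Delta_{\mathcal C}$, with at most $(3D)^{r_{\mathcal C}}$ points. Let $\Pi_i$ project onto the range of $\Delta_i$. For $j\ge1$, let $Z_j$ consist of $\mathcal C_j(A)$ and the net points nearest to $\Pi_iy$ for $i\le j-m$. Its entropy $H_j$ is at most $\E\lambda_j+\log(3D)\sum_{i\le j-m}\E r_i$. By \eqref{eq:rank},
\begin{equation}\label{eq:entropy}
\sum_j\eta_j^2H_j\lesssim\ell\log D+256^{-m}D\log(3D)\lesssim\ell\log D.
\end{equation}
Let $\bar A_j,\bar y_j,\bar p_j,\bar p'_j$ be the conditional means given $Z_j$. Put $\bar y_0:=0$ and $d_j:=\bar y_j-\bar y_{j-1}$. Then
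\[
\|A-\bar A_j\|\le\eta_j,\qquad\|\Pi_j(y-\bar y_{j+m})\|\le2\rho/D,\qquad\sum_j\E\|d_j\|^2\le\rho^2,
\]
and the $d_j$ are orthogonal in $L^2$. For $i<j$,
\begin{equation}\label{eq:telescope}
\E\KL(\bar p_j\|\bar p_i)=\E H(\bar p_i)-\E H(\bar p_j).
\end{equation}
These quantities therefore add up to $O(\ell)$ over disjoint intervals $(i,j]$. The same holds for $p'$.

\emph{Step 3: four terms.} Summation by parts gives $A^\top y=V_0+V_1+V_2+V_3$, where
\begin{align*}
V_0&=(A-\Theta_J)^\top y+(\Theta_J-\bar A_J)^\top\bar y_J,\\
V_1&=\sum_{j=1}^J\Delta_j^\top(y-\bar y_{j+m}),\\
V_2&=\sum_{j=1}^J\big[\Delta_j^\top(\bar y_{j+m}-\bar y_j)+(\bar A_j-\Theta_{j-1})^\top d_j\big],\\
V_3&=\sum_{1\le i<j\le J}(\bar A_j-\bar A_{j-1})^\top d_i.
\end{align*}
First, $\E\langle g,V_0\rangle\le7\eta_J\rho\sqrt T\lesssim\rho$.

By \eqref{eq:side1} with $Z_j$, the $j$th term of $V_1$ contributes at most a constant times $(\rho/D)\eta_j(\sqrt{H_j}+\E\sqrt{r_j})\lesssim\rho/\sqrt D$. So $\E\langle g,V_1\rangle\lesssim\rho\sqrt\ell$.

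To the $j$th term of $V_2$ apply Lemma~\ref{le:side} with $Z_j$, the probability vector $\bar p'_{j+m}$ and the vectors $\pm\Delta_j^\top B_\beta\xi'$. The $L^2$ norm of this term is $O(\eta_j\|\bar y_{j+m}-\bar y_{j-1}\|_{L^2})$. Cauchy--Schwarz, \eqref{eq:atoms}, \eqref{eq:entropy} and \eqref{eq:telescope} give
\[
\E\langle g,V_2\rangle\lesssim\sqrt{\ell\log D}\,\sqrt m\,\rho+U\sqrt D\,\sqrt{m\ell}.
\]

For $V_3$ use the Rademacher--Menshov decomposition. For $1\le a<J$, let $e=e(a)$ be the largest power of two dividing $a$. The squares $(a-e,a]\times(a,a+e]$ partition $\{1\le i<j\le J\}$. One square contributes $(\bar A_{a+e}-\bar A_a)^\top z_a$, where $z_a:=\bar y_a-\bar y_{a-e}$ is a function of $Z_a$. Lemma~\ref{le:side}, with $Z_a$, $\bar p_{a+e}$ and the vectors $A_\alpha^\top z_a$, gives
\[
\E\langle g,V_3\rangle\lesssim\sum_a\|z_a\|_{L^2}\Big(\eta_a\sqrt{H_a}+\sqrt{\E\KL(\bar p_{a+e}\|\bar p_a)}\Big).
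\]
There are $\log_2J\lesssim\log D$ values of $e$, and for each of them the intervals $(a-e,a+e]$ are disjoint. Thus $\sum_a\|z_a\|_{L^2}^2\lesssim\rho^2\log D$, and the relative entropies add up to $O(\ell\log D)$. With \eqref{eq:entropy}, this gives $\E\langle g,V_3\rangle\lesssim\rho\sqrt\ell\log D$, and \eqref{eq:width} follows.

\emph{Step 4: the norm bound.} We argue as in \cite{KMR}. Let $R$ be the left side of \eqref{eq:chaos2}. The diagonal part of the quadratic form $\|A\xi\|^2$ is at most $\|A\|_F^2$. To the rest apply (t5), and then \eqref{eq:chaos1} with $\mathcal B=\mathcal A$. By \eqref{eq:standing}, $R^2\lesssim D+\sqrt D(\sqrt D+R)$, so $R\lesssim\sqrt D$.
\end{IEEEproof}

Codes will be built by sampling. A \emph{weight} on a finite index set is a vector $p\ge0$ with $\|p\|_1\le1$. It becomes a probability vector when the missing mass is put on a null index. A \emph{dictionary} $\omega$ assigns an $N\times T$ contraction $A^\omega_\alpha$ to each index, and zero to the null index. Write
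\[
A^\omega(p):=\sum_\alpha p_\alpha A^\omega_\alpha,\qquad S_k:=\sum_{l=1}^k\epsilon_lA^\omega_{\alpha_l},
\]
where the $\alpha_l$ are independent draws from $p$. By (t3), one always has
\begin{equation}\label{eq:khintchine}
\E\|S_k\|\lesssim\sqrt{k\log(2N)}.
\end{equation}
The next proof combines van Handel's interpolation method \cite{vH} with Maurey sampling and Fano's inequality. The use of one relative-entropy budget for all scales is also the central idea of \cite{BIK}.

\begin{lemma}[Codes from sampling]\label{le:code}
Let $\mathcal P$ be a compact convex set of weights and $\Omega$ a finite set of dictionaries. Let $\kappa,k_0\ge1$, and let $\pi$ be a positive probability vector. Suppose that, for all $p\in\mathcal P$ and $\omega\in\Omega$:
\begin{itemize}
\item[(c1)] $\KL(p\|\pi)\le E$;
\item[(c2)] $\|A^\omega(p)\|\le\kappa/\sqrt{k_0}$, and $\E\|S_k\|\le\kappa\sqrt k$ for $k\ge k_0$;
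\item[(c3)] $\|A^\omega(p)-A^{\omega'}(p)\|\le\eta_j$ whenever $\omega,\omega'$ lie in one class of a partition $\Omega_j$ of $\Omega$, for $j\ge1$.
\end{itemize}
Then $\{A^\omega(p):\omega\in\Omega,\,p\in\mathcal P\}$ has a code of cost $O(1+\kappa^2E+\sum_{j\ge1}\eta_j^2\log|\Omega_j|)$.
\end{lemma}
\begin{IEEEproof}
For each matrix $A$ in the set fix a dictionary $\omega(A)$ that represents it, and put
\[
f_j(A):=\min\{\KL(p\|\pi):p\in\mathcal P,\ \|A^{\omega(A)}(p)-A\|\le\eta_j\}.
\]
This is nondecreasing in $j$ and lies in $[0,E]$. Split each cell of level $j-1$ into pieces, according to the class of $\omega(A)$ in $\Omega_{j+1}$ and the integer
\[
t=\big\lceil\kappa^2\eta_j^{-2}(f_{j+1}(A)-f_{j-2}(A))\big\rceil.
\]
Let $A_1,\dots,A_R$ lie in one piece, at mutual distances above $\eta_j/2$. We claim that $\log R\lesssim t+1$.

Let $p_i$ attain $f_{j+1}(A_i)$, and let $\bar p$ be the average of the $p_i$. For every $i$ we have $\|A^{\omega(A_i)}(\bar p)-A_i\|\le2\eta_{j+1}+\eta_{j-1}\le\eta_{j-2}$, so $\KL(\bar p\|\pi)\ge f_{j-2}(A_i)$. Therefore
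\[
\frac1R\sum_i\KL(p_i\|\bar p)=\frac1R\sum_i\KL(p_i\|\pi)-\KL(\bar p\|\pi)\le t\eta_j^2/\kappa^2.
\]
Take $k=\lceil(32\kappa/\eta_j)^2\rceil$. If $k<k_0$, then (c2) forces $R=1$. Otherwise put $\omega=\omega(A_1)$. The matrices $A^\omega(p_i)$ are more than $\eta_j/4$ apart. By symmetrization, the empirical mean of $k$ draws from $p_i$ estimates $A^\omega(p_i)$ with expected error at most $2\kappa/\sqrt k\le\eta_j/16$. It thus identifies $i$ with probability at least $1/2$. Fano's inequality gives $\frac12\log R\le kt\eta_j^2/\kappa^2+\log2$, which proves the claim.

A maximal separated set now splits the piece into at most $e^{C(t+1)}$ cells of diameter at most $\eta_j$. Give each the length of its parent plus $\log|\Omega_{j+1}|+(C+1)(t+1)$. This preserves $\sum e^{-\lambda}\le1$. Since $\eta_j^2$ decays geometrically, the cost is at most a constant times the $\eta_j^2$-weighted sum of these increments. Finally, $\sum_j(f_{j+1}-f_{j-2})\le3E$.
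\end{IEEEproof}

\subsection*{B. The decoupled model}
Let $r\le P$, and let $\xi^1,\dots,\xi^r$ be independent admissible sequences indexed by $\{2-L,\dots,N\}$. The \emph{decoupled matrix of order $r$} is
\[
X_{n,\alpha}:=\prod_{j=1}^r\xi^j_{n-\alpha_j},\qquad n\in[N],\ \alpha\in\mathcal L^r.
\]
For $r=0$ it is the all-ones column. Choose a coordinate $i$, called the \emph{pivot}. Then $Xp=A(p)\xi^i$, where $A(p)=\sum p_\alpha A_\alpha$ and the only nonzero entries of $A_\alpha$ are
\begin{equation}\label{eq:A}
A_\alpha(n,n-\alpha_i)=\prod_{j\ne i}\xi^j_{n-\alpha_j}.
\end{equation}
These matrices are contractions and do not depend on $\xi^i$.

The next lemma removes the logarithm from \eqref{eq:khintchine} for lags in general position. Counting pairings by comparison with a small Gaussian matrix is an idea from \cite{BvH}.

\begin{lemma}[Lags in general position]\label{le:moment}
Let $q\ge2$ be an integer and $k=(2q)^{16}$. Take at most $k$ distinct points $(a_l,b_l)\in\mathcal L^2$, no three collinear. Let $A_l$ have entries $c_{n,l}\zeta_{n-b_l}$ at the positions $(n,n-a_l)$ and zeros elsewhere. Here the $|c_{n,l}|\le1$ are fixed, and $\zeta$ has independent uniform signs. Then $S=\sum\epsilon_lA_l$ satisfies $\E\tr(SS^\top)^q\le N(Ck)^q$.
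\end{lemma}
\begin{IEEEproof}
Expand the trace over a starting row $v_0$ and labels $l_1,\dots,l_{2q}$. The walk $v_u=v_{u-1}+(-1)^ua_{l_u}$ must close, that is, $v_{2q}=v_0$. The row $n_u$ of step $u$ is whichever of $v_{u-1},v_u$ has even index. Each term has modulus at most one. Its mean vanishes unless there are pairings $\sigma,\tau$ of $[2q]$ with
\[
l_u=l_{u'}\quad(\{u,u'\}\in\sigma),\qquad n_u-b_{l_u}=n_{u'}-b_{l_{u'}}\quad(\{u,u'\}\in\tau).
\]
Fix $\sigma$ and $\tau$. Regard the closing equation and the $\tau$-equations as a homogeneous linear system in $2q$ real unknowns $(a_e,b_e)_{e\in\sigma}$, and let $\rho$ be its rank. In echelon form, $\rho$ unknowns are functions of earlier ones. So at least $\rho/2$ of the $q$ points are confined to a line once the earlier points are chosen. At most $k^q(2/k)^{\rho/2}$ labelings solve the system.

We next count the pairs $(\sigma,\tau)$ of rank $\rho$. A pair in $\tau\setminus\sigma$ gives an equation with $b$-part $b_e-b_{e'}$, where $e\ne e'$. These are the edges of a disjoint union of cycles of length at least two. Their rank is at least half their number, so $|\tau\setminus\sigma|=|\sigma\setminus\tau|\le2\rho$. Each $\sigma$ thus admits at most $(2q)^{4\rho}$ choices of $\tau$.

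Glue the steps of a $2q$-cycle according to $\sigma$, rows to rows and columns to columns. Let $V(\sigma)$ be the number of vertex classes. Consider the system in the $a_e$ alone, formed by the closing equation and by $n_u=n_{u'}$ for all $\{u,u'\}\in\sigma$. All but $2\rho$ of these equations belong to the earlier system, so the rank is at most $3\rho$. A solution is determined by its walk started at $0$, and this walk is constant on vertex classes. Hence $V(\sigma)\ge q+1-3\rho$.

For a $q\times q$ standard Gaussian matrix $G$, Wick's formula gives
\[
\sum_\sigma q^{V(\sigma)}=\E\tr(GG^\top)^q\le q\,\E\|G\|^{2q}\le C^qq^{q+1}.
\]
So at most $C^qq^{3\rho}$ pairings $\sigma$ can occur with rank $\rho$. Altogether,
\[
\E\tr(SS^\top)^q\le N(Ck)^q\sum_{\rho\ge0}(2q)^{7\rho}(2/k)^{\rho/2}\le2N(Ck)^q.
\]
\end{IEEEproof}

A \emph{window} is an interval $[uN,(u+1)N)$ with $u\in\mathbb Z$. Given $\theta>0$, define two kinds of compact convex sets of weights on $\mathcal L^r$, both with pivot $i$:
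\begin{align*}
\mathcal W_i&:=\{p:\ p(\alpha_i\in I)\le\theta\text{ for every window }I\},\\
\mathcal G_{ij}&:=\{p:\ p((\alpha_i,\alpha_j)\in\mathsf l)\le\theta\text{ for every line }\mathsf l\subset\mathbb R^2\},\qquad i<j.
\end{align*}

\begin{lemma}[Diffuse weights]\label{le:diffuse}
There is an integer $1/\theta\le D^{O(1)}$ such that, for $\mathcal P=\mathcal W_i$ or $\mathcal G_{ij}$, the set $A(\mathcal P)$ has a code of cost $O(\ell)$ with probability $1-O(e^{-\ell})$.
\end{lemma}
\begin{IEEEproof}
Let $q\ge C_0\ell$ be an integer, with $C_0$ a large constant. Let $k=(2q)^{16}$ and $\theta\le k^{-5}$. No constant below depends on $q$. Norms of $S_k$ are taken over the draws and signs only. We first show that, with probability $1-O(e^{-\ell})$,
\begin{equation}\label{eq:Sk}
\|S_k\|_{L^{2q}}\lesssim\sqrt k\qquad\text{for all }p\in\mathcal P.
\end{equation}

\emph{Step 1: good tuples.} Consider tuples of at most $k$ indices, and write $a_l,b_l$ for their coordinates $i,j$. For $\mathcal W_i$, call a tuple good if the $a_l$ are at least $N$ apart. For $\mathcal G_{ij}$, call it good if no three points $(a_l,b_l)$ are collinear and each of $(a_l)$, $(b_l)$, $(b_l-a_l)$ is a Sidon sequence. This means that the differences over ordered pairs $l\ne l'$ are nonzero and distinct.

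Go through the non-null draws in order, rejecting a draw if it would spoil the tuple kept so far. Rejection confines the draw to at most $3k$ windows or $10k^3$ lines. Its conditional probability is thus at most $1/k$. The number $Y$ of rejections satisfies $\E e^Y\le e^{e-1}$, so rejected draws contribute $O(q)\lesssim\sqrt k$ to \eqref{eq:Sk}. It remains to bound the signed sum $S$ of every good tuple. For $\mathcal W_i$ the summands have disjoint column supports, and $\|S\|\le\sqrt k$.

\emph{Step 2: all good tuples at once.} For $\mathcal G_{ij}$, condition on all sequences except $\zeta:=\xi^j$. Then $S=S(\zeta)$ is linear in $\zeta$, and $\Phi(\zeta):=\|S(\zeta)\|_{L^{2q}(\epsilon)}$ is a seminorm. Lemma~\ref{le:moment} and (t2) give $\E\Phi(\zeta)\lesssim\sqrt k$. Apply (t1) to $\{\Phi\le2\E\Phi\}\cap[-1,1]^T$, with a union bound over the $e^{O(k\ell)}$ good tuples. With probability $1-O(e^{-\ell})$, each tuple has a vector $z$ with
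\[
\Phi(\zeta-z)\lesssim\sqrt k,\qquad\|z\|_\infty\le2,\qquad\|z\|^2\lesssim k\ell.
\]
We show that $\Phi(z)\lesssim\sqrt k$ for any such $z$.

Row $n$ of $S(z)$ uses the coordinates $\{n-b_l\}$ of $z$, and column $t$ uses $\{t+a_l-b_l\}$. Call a row or column heavy if the squares of its coordinates sum to more than $k/q$. By the Sidon property, two rows share at most one coordinate of $z$. If there were $q^3$ heavy rows, we would have $kq^2\le\|z\|^2+2q^6$, which is false for large $C_0$. The same argument applies to columns.

Since $(a_l)$ is Sidon, the supports of two rows meet in at most one column, and likewise with rows and columns exchanged. The Gram matrix of the heavy rows therefore has diagonal entries at most $4k$, and other entries of modulus at most $4$. So the heavy rows form a matrix of squared norm at most $4k+4q^3\le8k$. The same holds for what remains of the heavy columns. After both are removed, the two sums in (t3) are diagonal with entries at most $k/q$. Since $q\ge\log T$, this part has $L^{2q}$ norm $O(\sqrt k)$. This proves \eqref{eq:Sk}.

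\emph{Step 3: more draws.} We extrapolate a polynomial, in the spirit of \cite{CGTV}. Fix $p$ and let $F(k'):=\E\tr(S_{k'}S_{k'}^\top)^q$. Only terms in which each draw occurs an even number of times survive, so $F$ is a polynomial of degree at most $q$. By Jensen's inequality it is nondecreasing on the nonnegative integers. Also $F(k)\le N(Ck)^q$ by \eqref{eq:Sk}. Lagrange interpolation at $0,k/q,\dots,k$ gives, for $k'\ge k$,
\[
F(k')\le F(k)\sum_{u=0}^q\frac{(qk'/k)^q}{u!\,(q-u)!}\le F(k)(2ek'/k)^q.
\]
Hence $\|S_{k'}\|_{L^{2q}}\lesssim\sqrt{k'}$ for all $k'\ge k$.

For unit vectors $v,v'$, the variable $v^\top S_{k'}v'/\sqrt{k'}$ converges in law to a centered Gaussian of variance $\sum p_\alpha(v^\top A_\alpha v')^2$. Its $L^{2q}$ norm is $O(1)$, so this variance is $O(1/q)$. By Cauchy--Schwarz, $\|A(p)\|\lesssim q^{-1/2}$.

\emph{Step 4: the code.} Use these conclusions twice, with $q_1=\lceil C_0\ell\rceil$ and $q_2=(2q_1)^{16}$, taking $\theta=(2q_2)^{-80}$. The first gives $\E\|S_k\|\lesssim\sqrt k$ for $k\ge q_2$. The second gives $\|A(p)\|\lesssim q_2^{-1/2}$. Lemma~\ref{le:code} applies with one dictionary, $k_0=q_2$, $\kappa=O(1)$, uniform $\pi$ and $E=O(\ell)$.
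\end{IEEEproof}

Fix this $\theta$ and put $m_0:=\theta^{-r^2-1}$. A \emph{segment} with pivot $i$ is specified by a window $I$ meeting $\mathcal L$, and a line $\{\alpha_j=\mu_j\alpha_i+\nu_j,\ j\ne i\}$ through two points of $\mathcal L^r$. Its points are those $\alpha\in\mathcal L^r$ on the line with $\alpha_i\in I$. There are $e^{O(\ell)}$ segments. Let $\mathcal S_i$ consist of the weights that are supported on at most $m_0$ such segments and satisfy
\begin{equation}\label{eq:flat}
\|p\|^2\le1/s,\qquad\|p\|_\infty\le s^{-3/4}.
\end{equation}

\begin{lemma}[Weights on few segments]\label{le:segments}
There is a constant $C_1\ge2$ such that, if $s\ge D^{C_1}$, then $A(\mathcal S_i)$ has a code of cost $O(\ell\log D)$ with probability $1-O(e^{-\ell})$.
\end{lemma}
\begin{IEEEproof}
Each trace $\tr(A_\alpha A_{\alpha'}^\top A_\beta A_{\beta'}^\top)$ is a sum of at most $N$ bounded monomials, and each variable occurs in at most four of them. By McDiarmid's inequality, with probability $1-O(e^{-\ell})$ all these traces are within $O(\sqrt{N\ell})$ of their means. We work on this event.

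\emph{Step 1: two segments.} Let $B=A(p)$ and $B'=A(p')$, where $p,p'$ satisfy \eqref{eq:flat} and each is supported on one segment. Let their lines be $(\mu,\nu)$ and $(\mu',\nu')$. For a suitable $\varepsilon_0\lesssim Ds^{-1/4}$, we claim:
\begin{itemize}
\item[(i)] $\|B^\top B'\|_F^2\le\varepsilon_0$ if, for some $j$, $\mu_j\ne1$ and $(\mu_j,\mu'_j,\nu_j-\nu'_j)\ne(0,0,0)$;
\item[(ii)] $\|BB'^\top\|_F^2\le\varepsilon_0$ if, for some $j$, $\mu_j\ne0$ and $(\mu_j,\mu'_j,\nu_j-\nu'_j)\ne(1,1,0)$.
\end{itemize}
Index $p,p'$ by the pivot coordinate. Each squared norm is a sum over $(a,a',d)$ of $p(a)p(a+d)p'(a')p'(a'+d)$ times one of the traces above. These coefficients add up to at most $s^{-3/4}$. Over the solutions of a nontrivial affine equation they add up to at most $s^{-3/2}$. Indeed, one of $a,a',d$ is then determined by the other two, and two factors can be bounded by \eqref{eq:flat}.

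In case (i), the trace is a sum over rows $n$, and $\xi^j$ enters at the times $n-e_1,\dots,n-e_4$, where
\[
e_1=\mu_ja+\nu_j,\quad e_2=e_1+(\mu_j-1)d,\quad e_3=\mu'_ja'+\nu'_j,\quad e_4=e_3+(\mu'_j-1)d.
\]
In case (ii), it is a sum over columns, and the offsets are
\[
e_1=(\mu_j-1)a+\nu_j,\quad e_2=e_1+\mu_jd,\quad e_3=(\mu'_j-1)a'+\nu'_j,\quad e_4=e_3+\mu'_jd.
\]
The trace has mean zero unless $e_1\in\{e_2,e_3,e_4\}$. Under the stated hypotheses, none of these three equations holds identically. The total is thus at most $3Ns^{-3/2}+O(\sqrt{N\ell}\,s^{-3/4})\lesssim Ds^{-1/4}$, as claimed.

\emph{Step 2: many segments.} Let $B_1,B_2,\dots$ be at most $m_0$ such matrices, on distinct segments. Then
\begin{equation}\label{eq:cotlar}
\Big\|\sum B_k\Big\|\le2\Big(\sum\|B_k\|^2\Big)^{1/2}+4m_0\varepsilon_0^{1/4}.
\end{equation}
To see this, note first that a segment with some $\mu_j\notin\{0,1\}$ has $\|B\|^4\le\varepsilon_0$, by (i) with $B'=B$. Split the other segments by the parity of their window, and consider one parity. Group the segments by the label $\{(j,\nu_j):\mu_j=0\}$.

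Two segments in different groups satisfy (i), possibly after exchanging them. Two segments in one group either lie on different lines and satisfy (ii), or lie in nonadjacent windows and have $BB'^\top=0$. Let $G$ range over the group sums. Expanding $(\sum G)^\top(\sum G)$, and then each $GG^\top$, gives
\[
\Big\|\sum G\Big\|^2\le\sum\|G\|^2+m_0^2\sqrt{\varepsilon_0}\le\sum\|B_k\|^2+2m_0^2\sqrt{\varepsilon_0}.
\]
This proves \eqref{eq:cotlar}. Since $m_0\le D^{O(1)}$, we can choose $C_1$ so that the last term of \eqref{eq:cotlar} is at most $m_0^{-1/2}$.

\emph{Step 3: the code.} Use the index set $[m_0]\times\{0,\dots,N-1\}$. Each list of at most $m_0$ distinct segments defines a dictionary. It sends $(k,u)$ to $A_\alpha$, where $\alpha$ is the point of the $k$th segment with $\alpha_i\equiv u\pmod N$, and to zero if there is no such point. Let $\mathcal P$ be the convex set of weights that satisfy \eqref{eq:flat} and $\sum_up(k,u)\le1/k$ for all $k$. Every matrix in $A(\mathcal S_i)$ is represented: assign each point of the support to one segment, and list the segments by decreasing mass.

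Let $\pi$ put mass $1/2$ on the null index and be uniform elsewhere. Then
\[
\KL(p\|\pi)\le\log\sum p_\alpha^2/\pi_\alpha\le\log(2+2m_0D)\lesssim\log D,
\]
which is (c1). By \eqref{eq:khintchine}, (c2) holds with $k_0=1$ and $\kappa^2\lesssim\ell$. By \eqref{eq:cotlar}, the segments after the $k$th contribute a matrix of norm at most $3/\sqrt k$. So (c3) holds if $\Omega_j$ classifies lists by their first $\min(m_0,\lceil36\eta_j^{-2}\rceil)$ entries. Then $\sum_j\eta_j^2\log|\Omega_j|\lesssim\ell\log(2m_0)\lesssim\ell\log D$, and Lemma~\ref{le:code} completes the proof.
\end{IEEEproof}

Define $\|p\|_*^2:=s\|p\|^2+\|p\|_1^2$. If the $p^c$ are restrictions of $p$ to disjoint sets, then
\begin{equation}\label{eq:slices}
\sum_c\|p^c\|_*^2\le\|p\|_*^2.
\end{equation}

\begin{lemma}[Decoupled estimates]\label{le:decoupled}
Let $X,X'$ be independent decoupled matrices of orders $r,r'\le P$, and fix $w\in[-1,1]^N$. With probability $1-O(e^{-\ell})$, for all real vectors $p,p'$,
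\begin{align}
\|Xp\|&\lesssim\sqrt D\,\|p\|_*,\label{eq:upper}\\
|\langle Xp,\diag(w)X'p'\rangle|&\lesssim\sqrt{D\ell}\,\log D\;\|p\|_*\|p'\|_*\qquad\text{if }r\ge1.\label{eq:bilinear}
\end{align}
\end{lemma}
\begin{IEEEproof}
By scaling and separating signs, it suffices to treat weights with $\|p\|_*,\|p'\|_*\le1$. For $r\ge1$, we first split $p$ into $O(1)$ restrictions. Each will lie in one of $O(1)$ deterministic classes $\mathcal P$. Each class has a pivot for which $A(\mathcal P)$ has a code of cost $O(\ell\log D)$, with probability $1-O(e^{-\ell})$.

If $s<D^{C_1}$, then $\log(2N)\lesssim\log D$. The class of all weights will do, with any pivot, by \eqref{eq:khintchine} and Lemma~\ref{le:code} with $E=O(\ell)$. If $s\ge D^{C_1}$, proceed as follows.
\begin{enumerate}
\item Remove the entries above $s^{-3/4}$. Their total mass is at most $s^{-1/4}$. Weights of such mass have a code of cost $O(\ell)$, by Lemma~\ref{le:code} for the dictionary $s^{-1/4}A_\alpha$, for which \eqref{eq:khintchine} gives $\kappa=O(1)$.
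\item For each $i$, remove the points whose coordinate $\alpha_i$ lies in a window of mass at most $\theta$. This part is in $\mathcal W_i$. In the remainder, $\alpha_i$ lies in at most $1/\theta$ windows.
\item For each $i<j$, repeatedly select a line in the $(\alpha_i,\alpha_j)$-plane that carries uncovered mass above $\theta$. At most $1/\theta$ lines are selected. Remove the uncovered part, which is in $\mathcal G_{ij}$.
\end{enumerate}
The remainder lies on at most $\theta^{-r^2}$ affine subspaces, each of which projects into a line in every coordinate plane. Such a subspace has dimension at most one. Its points in $\mathcal L^r$ therefore lie on a line through two points of $\mathcal L^r$, and this line is a graph over some coordinate $i$. By step 2), at most $1/\theta$ segments of that line are needed. So the remainder splits into parts in $\mathcal S_1,\dots,\mathcal S_r$. Lemmas~\ref{le:diffuse} and \ref{le:segments} supply the codes.

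We prove \eqref{eq:upper} by induction on $r$. It is immediate for $r=0$. Fix a class with pivot $i$, and let $\mathcal A=\{A(p):p\in\mathcal P,\ \|p\|_*\le1\}$. Let $p^a$ be the slice of $p$ with $\alpha_i=a$, and let $X^{-}$ be the decoupled matrix without $\xi^i$. By \eqref{eq:A}, the induction hypothesis and \eqref{eq:slices},
\[
\|A(p)\|_F^2=\sum_a\|X^{-}p^a\|^2\lesssim D.
\]
So $\mathcal A$ satisfies the hypotheses of Lemma~\ref{le:chaos}, on an event of probability $1-O(e^{-\ell})$ that does not involve $\xi^i$. Condition on the other sequences. Then \eqref{eq:chaos2} and Markov's inequality give \eqref{eq:upper} for this class, and we sum over the classes.

For \eqref{eq:bilinear} with $r'\ge1$, split $p'$ in the same way. Fix two classes and condition on all sequences but the two pivots. Apply \eqref{eq:chaos1} with $B_\beta=\diag(w)A'_\beta$, and bound its last term by \eqref{eq:chaos2}. Markov's inequality again gives the claim. For $r'=0$, McDiarmid's inequality gives $\|X^\top w\|_\infty\lesssim\sqrt{N\ell}$. This suffices because $\|p\|_1\le1$ and $|p'|\le s^{-1/2}$.
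\end{IEEEproof}

\subsection*{C. Return to a single input sequence}
\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Take $\ell=C_2\log(8LN/\gamma)$, with $C_2$ a large constant. Since $s\le M\le(1+PL)^P$, we have $\ell\lesssim\Lambda+\log D$. Hence \eqref{eq:N} makes $\ell\log^2D/D$ an arbitrarily small multiple of $\delta^2$ when $C$ is large. In particular \eqref{eq:standing} holds. We show that, with probability $1-O(L^Pe^{-\ell})\ge1-\gamma$, the matrix $W:=N(\tilde X^\top\tilde X-I)$ satisfies
\begin{equation}\label{eq:W}
\sup_{\|p\|_*,\|p'\|_*\le1}|p^\top Wp'|\lesssim\sqrt{D\ell}\,\log D.
\end{equation}
Dividing by $N$ then gives
\[
\big|\|\tilde Xh\|^2-\|h\|^2\big|\lesssim\sqrt{\ell/D}\,\log D\,\big(\|h\|^2+\|h\|_1^2/s\big),
\]
which implies \eqref{eq:main}.

By orthonormality, $\E W=0$. Classify a pair of columns by their two sequences $(m_i)$, and by which lags of the first equal which lags of the second. This writes $W$ as a sum of $O(1)$ matrices. We bound each in the norm on the left of \eqref{eq:W}.

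Suppose first that all lags are shared. The matrix then has at most one nonzero entry in each row and column. By McDiarmid's inequality, all its entries are $O(\sqrt{N\ell})$ with probability $1-O(e^{-\ell})$. Its norm is $O(\sqrt{N\ell}/s)\lesssim\sqrt{D\ell}$.

Otherwise, let $c$ be the tuple of shared lags, and let $\alpha\in\mathcal L^r$ and $\beta\in\mathcal L^{r'}$ be the other lags of the two columns. By symmetry, assume $r\ge1$. For each $n$, the times obtained by subtracting these lags from $n$ are all distinct. By (t5), we may use an independent copy of the input in each position. After division by a power of $K$, the bilinear form becomes
\begin{equation}\label{eq:form}
\sum_c\sum_{\alpha,\beta}\mathbf 1\{\alpha\cap\beta=\emptyset\}\,p^c_\alpha\,p'^c_\beta\sum_nw^c_nX_{n,\alpha}X'_{n,\beta}.
\end{equation}
Here $X,X'$ are independent decoupled matrices, built from the admissible sequences $\varphi_m(x_t)/K$. The vectors $w^c\in[-1,1]^N$ collect the factors at the shared lags, and are independent of $X,X'$. The slices $p^c,p'^c$ are set to zero at tuples that do not correspond to a column.

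Condition on the $w^c$. With probability $1-O(L^Pe^{-\ell})$, inequality \eqref{eq:bilinear} holds for all $c$ at once. To remove the indicator, let $\mathcal U$ be a uniformly random subset of $\mathcal L$. The entries of $\alpha$ are distinct, as are those of $\beta$, so
\[
\mathbf 1\{\alpha\cap\beta=\emptyset\}=2^{r+r'}\,\E_{\mathcal U}\big[\mathbf 1\{\alpha\subset\mathcal U\}\,\mathbf 1\{\beta\cap\mathcal U=\emptyset\}\big].
\]
For fixed $\mathcal U$, these indicators only restrict $p^c$ and $p'^c$, which does not increase $\|\cdot\|_*$. Thus \eqref{eq:form} is at most a constant times
\[
\sqrt{D\ell}\,\log D\sum_c\|p^c\|_*\|p'^c\|_*\le\sqrt{D\ell}\,\log D
\]
in modulus, by Cauchy--Schwarz and \eqref{eq:slices}. This proves \eqref{eq:W} and the theorem.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{BvH} A. S. Bandeira and R. van Handel, ``Sharp nonasymptotic bounds on the norm of random matrices with independent entries,'' \emph{Ann. Probab.}, vol. 44, 2016.
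\bibitem{BLLMR} J. B{\l}asiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, ``An improved lower bound for sparse reconstruction from subsampled Walsh matrices,'' \emph{Discrete Analysis}, 2023.
\bibitem{BDJR} S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, ``Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 53, 2021.
\bibitem{BIK} W. Burstein, A. Iosevich, and B. Krause, ``Fourier ratio and restricted isometry via entropic descent,'' arXiv:2609.22568, 2026.
\bibitem{Ca} E. J. Cand\`es, ``The restricted isometry property and its implications for compressed sensing,'' \emph{C. R. Math.}, vol. 346, 2008.
\bibitem{CT} E. J. Cand\`es and T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{CGTV} C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel, ``A new approach to strong convergence,'' arXiv:2405.16026, 2024.
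\bibitem{CR} Y. Chu and M. Raginsky, ``Majorizing measures, codes, and information,'' \emph{IEEE Trans. Inf. Theory}, vol. 72, 2026.
\bibitem{PM} V. H. de la Pe\~na and S. J. Montgomery-Smith, ``Decoupling inequalities for the tail probabilities of multivariate $U$-statistics,'' \emph{Ann. Probab.}, vol. 23, 1995.
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{HBRN} J. Haupt, W. U. Bajwa, G. Raz, and R. Nowak, ``Toeplitz compressed sensing matrices with applications to sparse channel estimation,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{HR} I. Haviv and O. Regev, ``The restricted isometry property of subsampled Fourier matrices,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2169, 2017.
\bibitem{HPX} M. Huang, Y. Pang, and Z. Xu, ``Improved bounds for the RIP of subsampled circulant matrices,'' arXiv:1808.07333, 2018.
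\bibitem{KG} V. Kekatos and G. B. Giannakis, ``Sparse Volterra and polynomial regression models: Recoverability and estimation,'' \emph{IEEE Trans. Signal Process.}, vol. 59, 2011; arXiv:1103.0769.
\bibitem{KMR} F. Krahmer, S. Mendelson, and H. Rauhut, ``Suprema of chaos processes and the restricted isometry property,'' \emph{Comm. Pure Appl. Math.}, vol. 67, 2014.
\bibitem{Liu} J. Liu, ``Two-sided bounds for entropic optimal transport via a rate-distortion integral,'' arXiv:2604.14061, 2026.
\bibitem{LP} F. Lust-Piquard, ``In\'egalit\'es de Khintchine dans $C_p$ $(1<p<\infty)$,'' \emph{C. R. Acad. Sci. Paris}, vol. 303, 1986; for the constant, A. Buchholz, ``Operator Khintchine inequality in non-commutative probability,'' \emph{Math. Ann.}, vol. 319, 2001.
\bibitem{MS} V. J. Mathews and G. L. Sicuranza, \emph{Polynomial Signal Processing}. Wiley, 2000.
\bibitem{MRW} S. Mendelson, H. Rauhut, and R. Ward, ``Improved bounds for sparse recovery from subsampled random convolutions,'' \emph{Ann. Appl. Probab.}, vol. 28, 2018.
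\bibitem{RRT} H. Rauhut, J. Romberg, and J. A. Tropp, ``Restricted isometries for partial random circulant matrices,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 32, 2012.
\bibitem{RZ} D. Russo and J. Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{Proc. AISTATS}, 2016.
\bibitem{Ta95} M. Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol. 81, 1995.
\bibitem{Ta96} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.
\bibitem{vH} R. van Handel, ``Chaining, interpolation and convexity II: The contraction principle,'' \emph{Ann. Probab.}, vol. 46, 2018.
\bibitem{Za} I. Zadik, ``A Bayesian proof and interpretation of Talagrand's majorizing measure theorem,'' arXiv:2605.30321, 2026.
\end{thebibliography}
\end{document}
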